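# Optimal long-distance rates of coherent routing over independent paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle routed coherently along several noisy paths can deliver a message even when each path is too long to deliver anything alone. Kristjánsson, Zhong, Munson and Chiribella obtained $\log_2(5/4)$ bits per particle in this way from two paths. Here we determine how far this rate can be raised. We consider particles of any finite dimension, each sent along a fixed number $N$ of independent paths, in the limit where the classical capacity of every individual path vanishes. The initial path state is independent of the message, and intermediate operations are local to each path. Optimised over all such networks, and allowing entangled codewords, the classical capacity is exactly $\log_2[1+(N-1)N^{-N/(N-1)}]$. Thus $\log_2(5/4)$ is optimal for two paths, and no $N$ reaches one bit. When $N$ is optimised too, the quantum and private capacities have supremum exactly $1/2$. Two-way classical communication raises this supremum to exactly $(\log_2 3)/3$ in every dimension above two.

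## I. Introduction

A signal that crosses a long chain of noisy links normally loses all dependence on the message. Interference between alternative routes offers a way around this loss. It was used for error filtration by Gisin, Linden, Massar and Popescu [1], and later to increase capacities [2, 3] and to generate entanglement in transit [4]. Kristjánsson, Zhong, Munson and Chiribella [5] showed that the effect can survive at arbitrary distance. Two chains of $Z$-channels in superposition carry $\log_2(5/4)\approx0.32$ bits per particle in the limit of infinite length. The same work characterised the links for which a positive rate survives.

How large can the surviving rate be? Other links, larger particles, unequal paths or better intermediate operations might all improve it, and few upper bounds are available. Finitely many independent noisy channels cannot be superposed into a noiseless one [6], although identical erasing channels approach a perfect bit as their number grows [3]. For two independent completely depolarising qubit channels, Ref. [7] proved a bound of $1/2$ bit and found the optimum $0.16$ numerically. A general converse must also handle entangled codewords, which can increase the classical rate [8]. Recent block entropy inequalities exclude this advantage for amplitude damping [9, 10], phase-covariant channels [11] and channels with qubit input [12]. A superposition of long paths need not belong to any of these classes.

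In this paper we solve the optimisation for independent paths with local intermediate operations. We find the exact optimal classical capacity for every number of paths and every dimension. We also find the exact suprema, over the number of paths, of the quantum and private capacities, with and without two-way classical communication. All of these values can be reached or approached with any link that meets the criterion of Ref. [5], provided that the path suffers no further dephasing.

## II. Results

**Networks of long independent paths.** Let the message space be $\mathcal H=\mathbb C^d$. Following Refs. [3, 5], each link and each intermediate operation is a vacuum-extended channel on $\mathcal H$. Its Kraus operators have the form $E_i\oplus\alpha_i|\mathrm{vac}\rangle\langle\mathrm{vac}|$, and its vacuum interference operator is $F=\sum_i\bar\alpha_iE_i$.

Composing the devices on path $j$ gives a channel $\mathcal C_j$, whose interference operator $F_j$ is the product of theirs. If the path starts in a state $\omega$ independent of the message, then $N$ independent paths produce the channel

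$$
\mathcal S(\rho)=\sum_j\omega_{jj}\,\mathcal C_j(\rho)\otimes|j\rangle\langle j|+\sum_{j\ne k}\omega_{jk}\,F_j\rho F_k^\dagger\otimes|j\rangle\langle k| .\tag{1}
$$

A *long-distance network* is a sequence $(\mathcal S_n)$ of such channels, with $N$ and $d$ fixed, in which the classical capacity of every $\mathcal C_j$ tends to zero as $n\to\infty$. One may think of $n$ as the number of links. The devices may vary with the path, the node and $n$, and $\omega$ may vary with $n$. This covers the chains of identical or variable $Z$-channels of Ref. [5] whose single-path capacity vanishes.

We write $C$, $Q$ and $P$ for the classical, quantum and private capacities [13]. We write $Q_\leftrightarrow$ and $P_\leftrightarrow$ for the last two when sender and receiver have free two-way public communication. For any of these capacities $X$, the optimal long-distance rate is

$$
X^*(N,d):=\sup_{(\mathcal S_n)}\ \limsup_{n\to\infty}X(\mathcal S_n).
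$$

**The limit channels.** Take a probability vector $(w_j)_{j=1}^N$ and unit vectors $a_j\in\mathcal H$. Put $A=\sum_j\sqrt{w_j}\,|j\rangle\langle a_j|$. Every $N\times d$ matrix with $\operatorname{Tr}A^\dagger A=1$ has this form. We call the channel

$$
\Phi_A(\rho)=A\rho A^\dagger+\sum_jw_j\operatorname{Tr}\!\big[(I-|a_j\rangle\langle a_j|)\rho\big]\,|j\rangle\langle j|\tag{2}
$$

*elementary*. Its output has diagonal entries $w_j$, whatever the message, and the same off-diagonal entries as $A\rho A^\dagger$. Two lemmas, proved in the Methods, reduce the problem to these channels.

**Lemma 1.** *If every $\mathcal C_j$ in Eq. (1) is constant, then $\mathcal S$ is a finite convex combination of elementary channels followed by isometries.*

**Lemma 2.** *Let $\mathcal E$ be a vacuum-extended link on $\mathcal H$ that meets the criterion of Ref. [5, Theorem 1]. That is, $F$ has singular value $1$, and $C(\mathcal E\circ(\mathcal R\circ\mathcal E)^{n-1})\to0$ for every channel $\mathcal R$. Then every elementary channel is, up to an output isometry, the limit of a long-distance network built from copies of $\mathcal E$, each preceded by a unitary local to its path.*

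For $Z$-channels the unitaries can be replaced by a choice of bases. Let each link on path $j$ be the $Z$-channel of Ref. [5] with error-free state $a_j$ and non-zero error probability. Then $F_j=|a_j\rangle\langle a_j|$ at every length. With path amplitudes $\sqrt{w_j}$, Eq. (1) tends to Eq. (2) followed by the isometry $|j\rangle\mapsto|a_j\rangle|j\rangle$.

**The optimal rate for classical information.** Suppose that $w_j=1/N$ and that all the $a_j$ equal one vector $a$. The input $a$ produces the uniform superposition of paths, while an orthogonal input produces $I/N$. Testing for the uniform superposition gives a $Z$-channel with error probability $1/N$, whose capacity is

$$
c_N=\log_2\!\left[1+(N-1)N^{-N/(N-1)}\right].\tag{3}
$$

This is the superposition of erasing channels of Ref. [3]. For $N=2$ it is the limit found in Ref. [5]. Our main result is that no long-distance network does better.

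**Theorem 1.** *For all $N\ge2$ and $d\ge2$, we have $C^*(N,d)=c_N$. In particular, the optimum for two paths is $\log_2(5/4)$, and $C^*(N,d)<1$ for every $N$.*

The proof is in Appendix A. It shows that every superposition of $N$ independent constant channels has classical capacity at most $c_N$. A larger particle is therefore of no use at long distance, and the only way to improve on Ref. [5] is to add paths. For example, $c_3\approx0.47$ and $c_4\approx0.56$.

**The optimal rates for quantum information.** Unequal paths cannot raise the classical optimum, but they can carry qubits. Take $d=2$ and $w_j=1/N$, and choose the $a_j$ so that $A^\dagger A=I/2$. One choice is $a_j=\cos(\pi j/N)|0\rangle+\sin(\pi j/N)|1\rangle$.

On input $I/2$, the output has the eigenvalue $\frac14+\frac1{2N}$ twice and the eigenvalue $\frac1{2N}$ with multiplicity $N-2$. The Kraus operators $A$ and $N^{-1/2}|j\rangle\langle a_j^\perp|$ are orthogonal, so the environment has the eigenvalue $\frac12$ once and $\frac1{2N}$ with multiplicity $N$. The coherent information then gives

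$$
Q(\Phi_A)\ge\frac12\log_2\frac{2N}{N+2}-\frac1N\log_2\Big(1+\frac N2\Big).\tag{4}
$$

This is positive for $N\ge7$ and tends to $1/2$. For even $N$, we may instead let $a_j$ alternate between $|0\rangle$ and $|1\rangle$. Eight chains of $Z$-channels, four of them with the roles of $0$ and $1$ exchanged, thus transmit qubits in the long-distance limit, although every link dephases the message completely in the same basis.

The limiting value in Eq. (4) is optimal.

**Theorem 2.** *For every $d\ge2$,*

$$
\sup_NQ^*(N,d)=\sup_NP^*(N,d)=\frac12 ,
$$

*and*

$$
\sup_NQ^*_\leftrightarrow(N,d)=\sup_NP^*_\leftrightarrow(N,d)=\begin{cases}1/2,&d=2,\\[2pt](\log_23)/3\approx0.528,&d\ge3.\end{cases}
$$

The proof is in Appendix B. Its first part uses the method of degradable extensions of Smith and Smolin [14].

## III. Discussion

Reference [5] identified when coherent routing survives at arbitrary distance. Theorems 1 and 2 say how much information can survive. The answers do not depend on the strength of the noise, nor on the dimension beyond three. By Lemma 2, all links meeting the criterion of Ref. [5] have the same optimal rates.

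The upper bounds remain valid under independent dephasing of the paths, since such dephasing is itself a vacuum-extended channel. Attaining them requires the ideal path coherence assumed in the asymptotic results of Ref. [5]. Independence is essential, as two correlated depolarising channels can carry a full bit [7]. Our model also excludes nodes that recombine paths or process several particles jointly.

We have not determined the quantum optima at a fixed $N$. It would be interesting to know the smallest $N$ with $Q^*(N,d)>0$, which Eq. (4) shows to be at most seven.

## IV. Methods

*Proof of Lemma 1.* Let $\mathcal C_j$ have output $\sum_m\lambda_{jm}|e_{jm}\rangle\langle e_{jm}|$, with $\lambda_{jm}>0$ and orthonormal $e_{jm}$. Every Kraus representation of $\mathcal C_j$ is obtained by an isometry from the operators $\sqrt{\lambda_{jm}}|e_{jm}\rangle\langle k|$. Hence

$$
F_j=\sum_m\sqrt{\lambda_{jm}}\,|e_{jm}\rangle\langle b_{jm}|,\qquad\sum_m\|b_{jm}\|^2\le1 .\tag{5}
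$$

Equation (1) is affine in $\omega$ and in each $F_j$ separately. We may therefore assume that $\omega=|\beta\rangle\langle\beta|$ is pure and that each sum of squared norms in Eq. (5) equals one. Write $b_{jm}=\sqrt{p_{jm}}\,a_{jm}$ with unit vectors $a_{jm}$. For $\mu=(m_1,\dots,m_N)$, define

$$
B_\mu=\sum_j\beta_j\Big(\lambda_{jm_j}\prod_{l\ne j}p_{lm_l}\Big)^{1/2}|j\rangle\langle a_{jm_j}|,\qquad V_\mu|j\rangle=|e_{jm_j}\rangle|j\rangle .
$$

Put $\pi_\mu=\operatorname{Tr}B_\mu^\dagger B_\mu$ and $A_\mu=B_\mu/\sqrt{\pi_\mu}$, omitting terms with $\pi_\mu=0$. Since $\sum_mp_{lm}=1$, the operator $\sum_\mu\pi_\mu V_\mu\Phi_{A_\mu}(\rho)V_\mu^\dagger$ has diagonal blocks $|\beta_j|^2\mathcal C_j(\rho)$ and off-diagonal blocks $\beta_j\bar\beta_kF_j\rho F_k^\dagger$. It therefore equals $\mathcal S(\rho)$, and taking the trace gives $\sum_\mu\pi_\mu=1$. ∎

*Proof of Lemma 2.* Choose unit vectors with $F\phi=\zeta$. Since $\mathcal E(\rho)\ge F\rho F^\dagger$, the link maps the state $\phi$ to the state $\zeta$. On path $j$, precede the first link by a unitary taking $a_j$ to $\phi$. As in Ref. [5], precede each later link by a fixed unitary taking $\zeta$ to $\phi$. Let these unitaries fix the vacuum.

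The capacity of the path tends to zero, while both $\mathcal C_j$ and $F_j$ map $a_j$ to $\zeta$. Every limit point of the path is thus the constant channel with output $\zeta$. By Eq. (5), its interference operator is $|\zeta\rangle\langle b|$ with $\|b\|\le1$ and $\langle b|a_j\rangle=1$, so $b=a_j$. With path amplitudes $\sqrt{w_j}$, Eq. (1) converges to $|\zeta\rangle\langle\zeta|\otimes\Phi_A(\rho)$. ∎

*Passing to the limit.* For fixed $N$ and $d$, the path states and the vacuum-extended channels form compact sets. The capacities $C$, $Q$ and $P$ are continuous in the channel [15], and a channel with $C=0$ is constant. It therefore suffices to prove the upper bounds on $C$, $Q$ and $P$ for the channels of Lemma 1. By Lemma 2, the capacities of elementary channels give lower bounds.

For the two-way capacities, let $E_F(\mathcal S)$ be the largest entanglement of formation obtained by sending half of a pure state through $\mathcal S$. Both capacities are at most the squashed entanglement of the channel [16], and squashed entanglement is at most entanglement of formation [17]. Thus

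$$
Q_\leftrightarrow(\mathcal S)\le P_\leftrightarrow(\mathcal S)\le E_F(\mathcal S).\tag{6}
$$

The right-hand side is continuous [18] and convex in $\mathcal S$, so it suffices to bound it on elementary channels.

## Appendix A: Proof of Theorem 1

The lower bound follows from Eq. (3) and Lemma 2. For the converse, we first separate one channel use from all the others, and then bound its contribution.

In the appendices, entropies are in nats. Put $c=c_N\ln2$ and $\eta(x)=-x\ln x$. For a matrix $X\ge0$ of any trace, define

$$
H(X)=\operatorname{Tr}\eta(X),\qquad h(X)=H(X)-\eta(\operatorname{Tr}X).
$$

Thus $h(p\rho)=pH(\rho)$ for a state $\rho$. Relative entropy is denoted by $D$.

### 1. A block entropy inequality

**Lemma 3.** *Let $U$ be a column of blocks $U_1,\dots,U_N$, and let $\Lambda=\bigoplus_j\Lambda_j\ge0$ have matching block sizes. Put $\kappa_j=\operatorname{Tr}U_jU_j^\dagger$, $v_j=\sqrt{\kappa_j}$ and $\nu_j=\operatorname{Tr}\Lambda_j$, and define the $N\times N$ matrix $\Omega_0=|v\rangle\langle v|+\operatorname{diag}(\nu)$. Then*

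$$
H(UU^\dagger+\Lambda)\ge H(\Omega_0)+\sum_j\big[h(U_jU_j^\dagger)+h(\Lambda_j)\big].\tag{A1}
$$

The case $N=2$, $\Lambda_1=0$ is the triangular inequality of Tang, Zhu, Bai and Wang [9, Theorem 4.2]. Wu [11] has given a further block entropy inequality. We claim no priority for Lemma 3, and include a direct proof.

*Proof.* By continuity, assume $\Lambda>0$ and all $\kappa_j>0$. Put $\Omega=UU^\dagger+\Lambda$. It suffices to show

$$
-\operatorname{Tr}[UU^\dagger\ln\Omega]\ge-\langle v|\ln\Omega_0|v\rangle+\sum_jh(U_jU_j^\dagger).\tag{A2}
$$

Indeed, replace $U$ by $\sqrt\theta\,U$ in Eq. (A1). The two sides agree at $\theta=0$, and Eq. (A2) for $\sqrt\theta\,U$ says that the left side has the larger derivative in $\theta$.

For $s\ge0$, let $z(s)=(s+\Omega_0)^{-1}v$. Explicitly,

$$
z_j(s)=\frac{v_j}{s+\nu_j}\Big(1+\sum_k\frac{\kappa_k}{s+\nu_k}\Big)^{-1}.
$$

The function $sz_j(s)$ increases from $0$ to $v_j$, so it equals $\mu_j([0,s])$ for a finite positive measure $\mu_j$. For $x,y>0$, integrating over $s$ first gives

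$$
G_{jk}(x,y):=\int_0^\infty z_j(s/x)\,z_k(s/y)\,ds=\iint\min\Big\{\frac y\lambda,\frac x{\lambda'}\Big\}\,d\mu_j(\lambda)\,d\mu_k(\lambda').
$$

Bound the minimum by $y/\lambda$ when $\lambda\ge\lambda'$, and by $x/\lambda'$ otherwise. This gives constants $\alpha_{jk},\beta_{jk}\ge0$ such that

$$
G_{jk}(x,y)\le\alpha_{jk}x+\beta_{jk}y,\qquad\alpha_{jk}+\beta_{jk}=G_{jk}(1,1).\tag{A3}
$$

Take singular value decompositions $U_j=v_j\sum_a\sqrt{x_{ja}}\,|e_{ja}\rangle\langle f_{ja}|$, with $x_{ja}>0$ and $\sum_ax_{ja}=1$. Let $Y$ be the column of blocks

$$
Y_j=\sum_ax_{ja}^{-1/2}\,z_j(s/x_{ja})\,|e_{ja}\rangle\langle f_{ja}| .
$$

Completing the square gives

$$
\operatorname{Tr}U^\dagger(s+\Omega)^{-1}U\ge\big(2\operatorname{Tr}U^\dagger Y-s\operatorname{Tr}Y^\dagger Y\big)-\operatorname{Tr}Y^\dagger\Lambda Y-\|U^\dagger Y\|_2^2 .\tag{A4}
$$

We integrate the three terms on the right in turn.

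The first equals $\sum_{j,a}\ell_j(s/x_{ja})$, where $\ell_j(s)=2v_jz_j(s)-sz_j(s)^2=\kappa_j/s+O(s^{-2})$. As $T\to\infty$, its integral over $[0,T]$ is

$$
\sum_{j,a}x_{ja}\int_0^{T/x_{ja}}\ell_j\,ds=\sum_j\int_0^T\ell_j\,ds+\sum_jh(U_jU_j^\dagger)+o(1).
$$

For the second,

$$
\int_0^\infty\operatorname{Tr}Y^\dagger\Lambda Y\,ds=\sum_{j,a}\langle e_{ja}|\Lambda_j|e_{ja}\rangle\int_0^\infty z_j^2\,ds\le\sum_j\nu_j\int_0^\infty z_j^2\,ds .
$$

For the third, Eq. (A3) and Bessel's inequality give

$$
\int_0^\infty\|U^\dagger Y\|_2^2\,ds=\sum_{j,k}v_jv_k\sum_{a,b}|\langle f_{ja}|f_{kb}\rangle|^2G_{jk}(x_{ja},x_{kb})\le\int_0^\infty\langle v|z\rangle^2\,ds .
$$

Finally, $\sum_j\ell_j-\sum_j\nu_jz_j^2-\langle v|z\rangle^2=\langle v|(s+\Omega_0)^{-1}|v\rangle$. Equation (A4) therefore implies

$$
\int_0^T\Big[\operatorname{Tr}U^\dagger(s+\Omega)^{-1}U-\langle v|(s+\Omega_0)^{-1}|v\rangle\Big]ds\ge\sum_jh(U_jU_j^\dagger)+o(1).
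$$

The terms in $\ln T$ cancel because $\operatorname{Tr}UU^\dagger=\|v\|^2$, and the limit is Eq. (A2). ∎

### 2. The contribution of one use

Consider the classical channel with outputs in $\mathbb Z_N$ that sends input $1$ to output $0$, and input $0$ to a uniformly random output. Merging the non-zero outputs loses nothing and gives the $Z$-channel of Eq. (3), so the capacity is $c$.

Let $W_r$ be the output distribution when input $1$ has probability $r$. The corresponding mutual information is

$$
I_W(r)=\eta(r+\delta)-\eta(\delta)+\eta(1-r),\qquad\delta=\frac{1-r}N .
$$

Let $q\in(0,1)$ maximise $I_W$. The optimality conditions for capacity read $D(W_0\|W_q)=D(W_1\|W_q)=c$. Hence

$$
D(W_r\|W_q)=c-I_W(r).\tag{A5}
$$

With $\Gamma=\sum_je^{2\pi ij/N}|j\rangle\langle j|$, define

$$
\mathcal W_r(X)=\sum_kW_r(k)\,\Gamma^kX\Gamma^{-k}=rX+(1-r)\operatorname{diag}X,\qquad\sigma_A=\mathcal W_q(AA^\dagger).
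$$

The support of the state $\sigma_A$ contains that of every output of $\Phi_A$.

**Lemma 4.** *For a state $\rho$, define $\Omega_0$ as in Lemma 3 from $\kappa_j=\langle j|A\rho A^\dagger|j\rangle$ and $\nu_j=w_j-\kappa_j$. Then*

$$
-\operatorname{Tr}[\Phi_A(\rho)\ln\sigma_A]-H(\Omega_0)\le c .
$$

For mixed $\rho$, the entropy of $\Omega_0$ can be smaller than that of $\Phi_A(\rho)$. We show that the term $-I_W$ in Eq. (A5) covers the difference.

*Proof.* Write $\rho=\sum_ir_i|i\rangle\langle i|$ in a complete eigenbasis. Put $g_i=A|i\rangle$ and $t_i=\|g_i\|^2$, so that $\sum_it_i=1$. Then

$$
\Phi_A(\rho)=\sum_i\mathcal W_{r_i}(|g_i\rangle\langle g_i|),\qquad\sigma_A=\sum_i\mathcal W_q(|g_i\rangle\langle g_i|).
$$

These are mixtures of the same pure states, with weights $t_iW_{r_i}(k)$ and $t_iW_q(k)$. By data processing and Eq. (A5),

$$
D(\Phi_A(\rho)\|\sigma_A)\le c-\sum_it_iI_W(r_i).
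$$

It remains to prove

$$
H(\Phi_A(\rho))-H(\Omega_0)\le\sum_it_iI_W(r_i).\tag{A6}
$$

If $x_l\ge0$ and $\sum_lb_l=\sum_lb_lx_l=0$, direct integration gives

$$
\sum_lb_l\,\eta(x_l)=\int_0^\infty\sum_lb_l\ln(s+x_l)\,ds .\tag{A7}
$$

Apply this to the eigenvalues of $\Phi_A(\rho)=A\rho A^\dagger+\operatorname{diag}\nu$ and of $\Omega_0$. After cancelling $\det(s+\operatorname{diag}\nu)$, the left side of Eq. (A6) becomes

$$
\int_0^\infty\big[\ln\det(I+X)-\ln(1+\operatorname{Tr}X)\big]ds,\qquad X=\sqrt\rho\,A^\dagger(s+\operatorname{diag}\nu)^{-1}A\sqrt\rho .
$$

Put $y_{ij}=|\langle j|g_i\rangle|^2$. Then $\nu_j=\sum_{i'}(1-r_{i'})y_{i'j}\ge(1-r_i)y_{ij}$ for each $i$. By concavity in $y_{ij}$,

$$
X_{ii}\le r_i\sum_{j=1}^N\frac{y_{ij}}{s+(1-r_i)y_{ij}}\le r_i\xi_i,\qquad\xi_i:=\frac{t_i}{s+(1-r_i)t_i/N}.
$$

Hadamard's inequality bounds the integrand by $\sum_i\ln(1+X_{ii})-\ln(1+\sum_iX_{ii})$, which is non-decreasing in each $X_{ii}$. Since $\sum_ir_i=1$ and the logarithm is concave, the integrand is at most

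$$
\sum_i\ln(1+r_i\xi_i)-\ln\Big(1+\sum_ir_i\xi_i\Big)\le\sum_i\big[\ln(1+r_i\xi_i)-r_i\ln(1+\xi_i)\big].
$$

Terms with $t_i=0$ vanish. In the others, rescale $s$ by $t_i$ and use Eq. (A7). The $i$-th term integrates to $t_iJ(r_i)$, where

$$
J(r)=\eta(r+\delta)-(1-r)\eta(\delta)-r\,\eta(1+\delta),\qquad\delta=\frac{1-r}N .
$$

Equation (A6) now follows if $J\le I_W$. Both functions vanish at $r=0$ and $r=1$. For $0<r<1$, put $u=1-r$. Then

$$
I_W(r)-J(r)=\eta(u)-(1-u)\,\varphi(u/N),\qquad\varphi(x)=(1+x)\ln(1+x)-x\ln x .
$$

The function $\varphi$ is increasing, $N\ge2$, and $(1+x)\ln(1+x)\le x+x^2/2$. Therefore

$$
\varphi(u/N)\le\varphi(u/2)\le\frac u2\Big(\frac54+\ln2-\ln u\Big)\le u\Big(1-\frac12\ln u\Big)\le\frac{\eta(u)}{1-u}.
$$

The last step is the standard inequality $-\ln u\ge2(1-u)/(1+u)$. ∎

### 3. Many uses

Let $\rho_{MR}$ be a state of the message $M$ and another system $R$. Its image under $\Phi_A\otimes\mathrm{id}$ is $UU^\dagger+\bigoplus_j\Lambda_j$, where

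$$
U=(A\otimes I)\sqrt{\rho_{MR}},\qquad\Lambda_j=w_j\operatorname{Tr}_M\big[(I-|a_j\rangle\langle a_j|)\rho_{MR}\big].
$$

Consider the measurement on $M$ with the $2N$ effects $w_j|a_j\rangle\langle a_j|$ and $w_j(I-|a_j\rangle\langle a_j|)$. The operators $U_jU_j^\dagger$ and $\Lambda_j$ are exactly the resulting unnormalised conditional states $p_y\rho_R^y$, and they sum to $\rho_R$. For any state $\sigma'$ whose support contains that of $\rho_R$, Lemmas 3 and 4 give

$$
D\big((\Phi_A\otimes\mathrm{id})(\rho_{MR})\,\big\|\,\sigma_A\otimes\sigma'\big)\le c+\sum_yp_y\,D(\rho_R^y\|\sigma').
$$

If $R$ is the output of the other channel uses, each $\rho_R^y$ is also a possible output of those uses. Induction on $m$ therefore shows, for every input $\rho$ and all $A_1,\dots,A_m$,

$$
D\big((\Phi_{A_1}\otimes\cdots\otimes\Phi_{A_m})(\rho)\,\big\|\,\sigma_{A_1}\otimes\cdots\otimes\sigma_{A_m}\big)\le mc .
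$$

Now take $\mathcal S$ as in Lemma 1 and put $\sigma=\sum_\mu\pi_\mu V_\mu\sigma_{A_\mu}V_\mu^\dagger$. Joint convexity gives $D(\mathcal S^{\otimes m}(\rho)\|\sigma^{\otimes m})\le mc$ for every $\rho$. The Holevo information of an ensemble is at most its average relative entropy to any fixed state, so that of $\mathcal S^{\otimes m}$ is at most $mc$. Regularising gives $C(\mathcal S)\le c_N$ bits. ∎

## Appendix B: Proof of Theorem 2

Fix an elementary channel and discard paths with $w_j=0$. Put $\tau=A^\dagger A$, which is a state. For an input state $\rho$, let $u_1\ge\dots\ge u_d$ be the eigenvalues of $K=\sqrt\tau\rho\sqrt\tau$. By the Cauchy–Schwarz inequality,

$$
\sum_i\sqrt{u_i}=\|\sqrt\tau\sqrt\rho\|_1\le1 .\tag{B1}
$$

We also regard $h$ as a function of a list of eigenvalues. It is non-decreasing in each of them. Put $u'=u_2+\dots+u_d$. The binary entropy is at most $2\sqrt{p(1-p)}\,\ln2$, so Eq. (B1) gives

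$$
h(u_1,u')\le2\sqrt{u_1u'}\,\ln2\le\tfrac12\big(\sqrt{u_1}+\sqrt{u'}\big)^2\ln2\le\tfrac12\ln2 .\tag{B2}
$$

### 1. Unassisted capacities

The lower bound follows from Eq. (4), applied on a two-dimensional subspace, together with Lemma 2 and $Q\le P$.

For the converse, note that $\sqrt\tau a_j\ne0$, because $\tau\ge w_j|a_j\rangle\langle a_j|$. Let $\Pi_j$ project onto the orthogonal complement of this vector, and put $L_j=\sqrt{w_j}\,\Pi_j\sqrt\tau$. Since $L_ja_j=0$ and $L_j^\dagger L_j\le w_jI$, there are vectors $m_{ji}$ with

$$
w_j(I-|a_j\rangle\langle a_j|)=L_j^\dagger L_j+\sum_i|m_{ji}\rangle\langle m_{ji}| .
$$

Let $\mathcal M(\rho)$ be the diagonal matrix with entries $\langle m_{ji}|\rho|m_{ji}\rangle$. The following two maps are complementary channels:

$$
\begin{aligned}
\Psi(\rho)&=\sqrt\tau\rho\sqrt\tau\ \oplus\ \bigoplus_j\operatorname{Tr}[L_j\rho L_j^\dagger]\ \oplus\ \mathcal M(\rho),\\
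\Psi^c(\rho)&=\operatorname{Tr}[\tau\rho]\ \oplus\ \bigoplus_jL_j\rho L_j^\dagger\ \oplus\ \mathcal M(\rho).
\end{aligned}
$$

Indeed, both arise from the instrument with Kraus operators $\sqrt\tau$, $L_j$ and $\langle m_{ji}|$, with its outcome given to both parties. The remaining quantum system goes to the receiver for the first outcome, and to the environment otherwise.

The receiver can turn $\Psi$ into $\Phi_A$. On the first block, apply the partial isometry in the polar decomposition of $A$. On each other block, prepare the corresponding $|j\rangle$.

The receiver can also turn $\Psi$ into $\Psi^c$. On the first block, apply an instrument with Kraus operators $\sqrt{w_j}\,\Pi_j$ and a remaining effect $I-\sum_jw_j\Pi_j\ge0$. This produces the blocks $L_j\rho L_j^\dagger$. Send the remaining outcome, and all the middle blocks of $\Psi$, to the first block of $\Psi^c$. Their total weight is $\operatorname{Tr}[\tau\rho]$. Leave $\mathcal M(\rho)$ unchanged. Thus $\Psi$ is degradable.

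Its coherent information is

$$
H(\Psi(\rho))-H(\Psi^c(\rho))=h(K)-\sum_jw_j\,h(\Pi_jK\Pi_j).
$$

Each $\Pi_j$ has rank $d-1$, so Cauchy interlacing gives $h(\Pi_jK\Pi_j)\ge h(u_2,\dots,u_d)$. The coherent information is therefore at most

$$
h(u_1,\dots,u_d)-h(u_2,\dots,u_d)=h(u_1,u')\le\tfrac12\ln2 .
$$

Any $\mathcal S$ as in Lemma 1 is a post-processing of the flagged mixture $\bigoplus_\mu\pi_\mu\Psi_\mu$. This mixture is degradable, and its coherent information is the average of those of the $\Psi_\mu$. For a degradable channel, both $Q$ and $P$ equal the maximal one-use coherent information [19, 20]. Post-processing cannot increase them, so $Q(\mathcal S)\le P(\mathcal S)\le1/2$.

### 2. Two-way capacities: upper bound

The channel $\Phi_A$ has a Kraus representation consisting of $A$ and operators of rank one. On half of a pure state with marginal $\rho$, the rank-one operators produce product states. The entanglement of formation of the output is therefore at most $h(A\rho A^\dagger)=h(K)$.

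For $d=2$, Eqs. (6) and (B2) give the bound $1/2$. For general $d$, the bound follows from Eqs. (6) and (B1) and the next lemma.

**Lemma 5.** *For $x_1,\dots,x_d\ge0$, we have $h(x_1^2,\dots,x_d^2)\le\gamma\big(\sum_ix_i\big)^2$, where $\gamma=(\ln3)/3$.*

*Proof.* Put $T=\sum_ix_i$. The ratio $h/T^2$ is invariant under scaling. Take a maximiser with $\sum_ix_i^2=1$, drop its zero entries, and suppose that $h>\gamma T^2$.

Jensen's inequality gives $h\le\ln T^2$, so $(\ln T^2)/T^2>\gamma$. The function $(\ln y)/y$ increases up to $y=e$ and then decreases, and $(\ln2.4)/2.4<\gamma$. Hence $2.4<T^2<3$.

Stationarity of the ratio gives, for every $i$,

$$
-2x_i\ln x_i=h/T>\gamma\sqrt{2.4}>0.567 .\tag{B3}
$$

The function $-2x\ln x$ increases up to $x=1/e$ and then decreases. The largest entry satisfies $x_+\ge1/T>1/\sqrt3$, so it occurs at most twice. Also $x_+<0.65$, since $-1.3\ln0.65<0.561$. By Eq. (B3), all smaller entries equal a single value $x_-<1/e$.

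If two entries equalled $x_-$, replacing them by $x_-\pm\varepsilon$ would preserve $T$ and increase $h$ by $-4(1+\ln x_-)\varepsilon^2+o(\varepsilon^2)$. So at most one does. But then $1=\sum_ix_i^2<2(0.65)^2+e^{-2}<0.99$, a contradiction. ∎

### 3. Two-way capacities: attainment

Let $k=\min\{d,3\}$ and let $N$ be a multiple of $k$. Take $w_j=1/N$ and $a_j=|j\bmod k\rangle$. Then $\sqrt k\,A$ is an isometry on the span of these $k$ basis states.

The sender transmits half of a maximally entangled state $\psi_k$ on that span. The receiver applies the filter $\sqrt k\,A^\dagger$ and announces whether it succeeded. By Eq. (2), the unnormalised state on success is

$$
\frac1k|\psi_k\rangle\langle\psi_k|+\Xi,\qquad\Xi\ge0,\qquad\operatorname{Tr}\Xi=\frac{k-1}N .
$$

By the hashing inequality [21] and teleportation, $Q_\leftrightarrow$ is at least the success probability times the coherent information of the normalised state. This rate is continuous in the channel, so by Lemma 2 it bounds $Q^*_\leftrightarrow(N,d)$ from below. As $N\to\infty$, it tends to $(\log_2k)/k$ qubits per particle. ∎
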